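# The Optimal Coefficient for Non-Monotone Submodular Maximization with Feasible Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best approximation coefficient for nonnegative, non-monotone submodular maximization when the objective can be evaluated only at feasible solutions. One computable constant $\varphi$ governs two problems: DR-submodular maximization over down-closed convex sets $\mathcal K\subseteq[0,1]^d$ with queries in $\mathcal K$, and set-function maximization over arbitrary matroids with queries on independent sets. For every $\alpha<\varphi$, a polynomial-time algorithm has $\alpha$-regret $O(\sqrt T)$ in both problems, even under bandit feedback, and it yields an offline $\alpha$-approximation. When the gradient at the played point is observed, the regret is $O_\alpha(DB\sqrt T)$, where $D$ is the diameter of $\mathcal K$ and $B$ bounds the gradient. For every $\alpha>\varphi$, exponentially many feasible queries are necessary, even offline and on partition matroids. We prove $4/9\le\varphi<0.46401$. The previous best online coefficient with feasible queries was $0.4013$. Since unrestricted queries achieve $2\sqrt3-3>0.4641$, they are strictly more powerful.

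## 1 Introduction

Submodular set functions and their continuous counterparts, the diminishing-returns (DR) submodular functions, describe rewards whose marginal gains decrease as more is allocated. Many algorithms for maximizing them evaluate allocations that violate the constraint. This is impossible when an allocation must be carried out in order to be evaluated, as under bandit feedback.

With unrestricted queries, the offline problem over down-closed sets is understood. After the coefficients $0.401$ (Buchbinder and Feldman, 2024), $4/9$ (Aggarwal and Lu, 2026b) and $2\sqrt3-3$ (Aggarwal and Du, 2026), Chen et al. (2027) identified the optimal constant $\chi$. With feasible queries, Aggarwal and Lu (2026a) raised the online coefficient from $1/e$ to $0.4013$ and asked whether $4/9$ or more is possible.

We identify the optimal constant $\varphi$ for feasible queries. For every $\alpha<\varphi$, a learner that sees only the rewards of its own feasible actions $p_t$ can guarantee

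$$\mathbb E\sum_{t=1}^T f_t(p_t)\ \ge\ \alpha\max_{o\text{ feasible}}\sum_{t=1}^T f_t(o)-O(\sqrt T).\tag{1.1}$$

No $\alpha>\varphi$ is attainable with subexponentially many feasible queries, even for one fixed function with exact gradients.

**Why feasible queries change the answer.** A hard instance hides a good solution among coordinates that look alike. With unrestricted queries they must look alike throughout the cube. With feasible queries they need to do so only on the feasible region. Appendix C shows that this freedom produces strictly harder instances.

**Why matroids need a separate argument.** The usual reduction to the continuous problem uses the multilinear extension. Evaluating it requires dependent sets, even at a point of the matroid polytope. We instead build a separate extension for each state $x$ of the learner. It is DR-submodular on the whole cube, and its values below $x$ involve only independent sets.

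**How the coefficient $\varphi$ is obtained.** We group coordinates by their value in the state and split each group according to the unknown optimum. This leaves a function of a bounded number of variables, whose worst case is described by a finite linear program. The dual solution tells the learner what to play and which gradients to combine. The primal solution, after smoothing, is a hard instance with almost the same ratio.

**Contributions.**

1. Theorems 4.2 and 4.4 give a first-order comparison whose coefficient is arbitrarily close to $\varphi$ and whose evaluations all lie below the state. They also show that $\varphi$ is computable.
2. Theorem 5.3 proves (1.1) for down-closed convex sets and for all matroids. Corollary 5.4 is the offline version.
3. Theorem 6.1 proves the matching exponential lower bound for both problems.
4. Proposition 4.5 proves $4/9\le\varphi<0.46401$, and hence $\varphi<\chi$.

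**Table 1.** Coefficients, grouped by where the objective may be queried.

| Queries | Reference | Coefficient | Guarantee |
|---|---|---|---|
| In $\mathcal K$ | Lu et al. (2026) | $1/e$ | regret $\sqrt T$ with one gradient query |
| In $\mathcal K$ | Aggarwal and Lu (2026a) | $0.4013$ | $\sqrt T$ with one gradient query, $T^{2/3}$ semi-bandit, $T^{4/5}$ bandit |
| In $\mathcal K$ | This work | any $\alpha<\varphi$, optimal | $\sqrt T$ in all three models |
| Independent sets | This work | any $\alpha<\varphi$, optimal | $\sqrt T$ bandit |
| Anywhere | Aggarwal and Du (2026) | $2\sqrt3-3$ | $\sqrt T$ with one gradient query |
| Anywhere | Chen et al. (2027) | any $\alpha<\chi$, optimal | offline |

## 2 Related work

**Offline thresholds.** The closest work in method is Chen et al. (2027). They define $\chi$ through functions that are balanced on the entire diagonal, approximate it by finite programs, and read an algorithm from the multipliers. We follow this plan, and Definition 4.1 is their definition with balance required only on the feasible part of the diagonal. Their algorithms use unrestricted queries, and our proofs do not rely on their results. The flattening and hiding arguments come from the symmetry-gap method of Vondrák (2013). Feldman and Kuhnle (2026) and Aggarwal and Lu (2026b) proved the upper bounds $8/17$ and $0.47044$ for unrestricted queries.

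**Online approximation and query feasibility.** The reduction from a first-order comparison to online linear optimization is the upper-linearizable framework of Pedramfar and Aggarwal (2024). Pedramfar and Aggarwal (2027) settle feasible queries for monotone objectives. In that case the restriction costs nothing on down-closed sets or on the independent sets of a matroid.

**Dependent rounding.** Our extension uses a rounding with the property that Qiu and Singla (2022) call weak negative regression. Its distribution is given by the Wachspress–Warren barycentric coordinates (Warren, 1996), and the choice was suggested by the edge weights of Izmestiev (2010). Lemma 5.1 proves directly what we need.

## 3 Problem and feedback model

A continuous function $f$ on a box is *DR* if every increment $f(y+te_i)-f(y)$ with $t\ge0$ is nonincreasing in $y$. Equivalently, $f$ is submodular and concave in each coordinate. For $C^2$ functions this means that no Hessian entry is positive. Vector inequalities are coordinatewise, and $[0,x]=\{y:0\le y\le x\}$.

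In the *continuous problem*, $\mathcal K\subseteq[0,1]^d$ is compact, convex and down-closed, with diameter at most $D$. Objectives are nonnegative $C^1$ DR functions on the cube. Running times count the minimization of a convex quadratic over $\mathcal K$ as one operation.

In the *matroid problem*, the feasible solutions are the independent sets of a matroid on $[d]$, given by an independence oracle. Objectives are nonnegative submodular functions on $2^{[d]}$. We delete loops. In both problems, the objective may be queried only at feasible solutions.

Online, an oblivious adversary fixes $f_1,\dots,f_T$, the learner plays feasible actions $p_t$, and

$$\operatorname{Reg}_\alpha(T)=\alpha\max_{o\text{ feasible}}\sum_t f_t(o)-\mathbb E\sum_t f_t(p_t).$$

Semi-bandit feedback reveals $\nabla f_t(p_t)$, and bandit feedback reveals $f_t(p_t)$. The observation may be noisy, provided it is conditionally unbiased. Its conditional second moment is at most a known $B^2$ for gradients and $B_0^2$ for values.

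We use three standard facts about a DR function $f$ on a cube.

**(F1)** It is concave on every segment with comparable endpoints. Composition with an affine map whose matrix is nonnegative preserves the DR property.

**(F2)** If $f\ge0$, then for $y,\xi$ in the cube and $\sigma\in[0,1]$,
$$f((1-\sigma)y)\ge(1-\sigma)f(y),\qquad f((1-\sigma)y+\sigma\xi)\ge(1-\sigma)^2f(y).$$
For the second bound, apply (F1) first along $(\xi-y)_+$ and then along $-(y-\xi)_+$.

**(F3)** For a random point $Y$ of the cube,
$$\mathbb E f(Y)\ge\int_0^1 f(\mathbf 1_{\{i:\ \mathbb E Y_i>\tau\}})\,d\tau.$$
Indeed, rounding the coordinates independently cannot increase the expectation, and the Lovász extension of a submodular set function is convex (Lovász, 1983).

## 4 A feasible first-order comparison with the optimal coefficient

### 4.1 The constant $\varphi$

**Definition 4.1.** An *instance* consists of rational levels $q\in(0,1)^k$ and a nonnegative $C^2$ DR function $J(u,v)$ on $[0,1]^k\times[0,1]^k$ with $J(\mathbf 1,\mathbf 0)>0$. Write $g(z)=J(z,z)$. The *ratio* of the instance is $\max_{0\le z\le q}g(z)/J(\mathbf 1,\mathbf 0)$. The instance is *balanced* if

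$$\partial_{u_j}J(z,z)=q_j\,\partial_jg(z)\qquad\text{for all }j\text{ and all }0\le z\le q.\tag{4.1}$$

The constant $\varphi$ is the infimum of the ratios of balanced instances, over all $k$.

Call an instance *flat* if $J(u,v)=g\big((q_ju_j+(1-q_j)v_j)_j\big)$ on a neighborhood of $\{(z,z):0\le z\le q\}$ in the cube. Flat instances are balanced.

An instance has the following *blow-up*. Take $k$ blocks of $n$ coordinates each, with every $q_jn$ an integer. Let $O$ contain $q_jn$ coordinates of block $j$, and put

$$f_O(x)=J(u(x),v(x)).\tag{4.2}$$

Here $u_j(x)$ and $v_j(x)$ are the means of $x$ over the coordinates of block $j$ inside and outside $O$. By (F1), $f_O$ is DR. Condition (4.1) says that if $x$ equals $z_j\le q_j$ on each block $j$, then $\nabla f_O(x)$ is constant on each block.

### 4.2 A finite program and its comparison

Let $1/\varepsilon\ge4$ be an integer, and let $m$ be the least integer with $(1-\varepsilon)^m\le\varepsilon^2$. Put

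$$a_0=\varepsilon,\qquad a_j=(1-\varepsilon)^j\quad(1\le j\le m).$$

Index $0$ will collect all very small coordinates of the state. Write points of $Q=[0,1]^{2m+2}$ as $y=(u_0,\dots,u_m;v_0,\dots,v_m)$. Define

$$\iota z=(0,z_1,\dots,z_m;\ z_0,z_1,\dots,z_m),$$
$$b_0=e_{u_0}-a_0e_{v_0},\qquad b_j=(1-a_j)e_{u_j}-a_je_{v_j}\quad(j\ge1).$$

Let $N$ be a common denominator of the $a_j$. Let $\Gamma\subseteq Q$ and $Z\subseteq[0,a]$ be the grids of mesh $1/N$, and write $\Delta_lF(y)=N(F(y+e_l/N)-F(y))$.

The program has variables $\rho\in\mathbb R$, values $F:\Gamma\to\mathbb R$ and slopes $\gamma:\Gamma\to\mathbb R^{2m+2}$. It minimizes $\rho$ subject to the following constraints.

- **(L1)** $F\ge0$. For each coordinate $l$, both $\Delta_lF$ and $\gamma_l$ are nonincreasing, and $\gamma_l(y+e_l/N)\le\Delta_lF(y)\le\gamma_l(y)$ whenever $y_l<1$.
- **(L2)** For $z\in Z$, we have $\langle\gamma(\iota z),b_0\rangle\le0$ and $\langle\gamma(\iota z),b_j\rangle=0$ for $j\ge1$.
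- **(L3)** $F(\mathbf 1,\mathbf 0)=1$, and $F(\iota z)\le\rho$ for $z\in Z$.

The choice $F\equiv1$, $\gamma\equiv0$ is feasible, so the optimum $\rho_{\varepsilon,N}$ lies in $[0,1]$. Dualize (L2) and (L3). This gives a rational probability vector $\mu$ on $Z$ and rational numbers $\nu_j(z)$, with $\nu_0(z)\ge0$, such that every pair $(F,\gamma)$ satisfying (L1) obeys

$$\rho_{\varepsilon,N}F(\mathbf 1,\mathbf 0)\le\sum_z\mu(z)F(\iota z)+\sum_{z,j}\nu_j(z)\langle\gamma(\iota z),b_j\rangle.\tag{4.3}$$

For a state $x\in[0,1]^d$, set $j(i)=0$ if $x_i<a_m$. Otherwise let $j(i)$ be the least $j\ge1$ with $a_j\le x_i$. Define

$$z[x]_i=(1-\varepsilon)\frac{z_{j(i)}}{a_{j(i)}}x_i,\qquad G_i(f,x)=(1-\varepsilon)\sum_{z\in Z}\nu_{j(i)}(z)\,\partial_if(z[x]).\tag{4.4}$$

Every point $z[x]$ lies in $[0,(1-\varepsilon)x]$. The same finite table $(\mu,\nu)$ now gives a comparison in every dimension.

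**Theorem 4.2 (Feasible comparison).** Let $x,o\in[0,1]^d$. Let $f$ be nonnegative, Lipschitz and DR on the cube, and differentiable at each $z[x]$. Then

$$(1-\varepsilon)\rho_{\varepsilon,N}\,f(o)-\sum_z\mu(z)f(z[x])\le\langle G(f,x),o-x\rangle.\tag{4.5}$$

*Proof.* Define a linear map $Y$ on $Q$ by

$$Y_i(u,v)=(1-\varepsilon)\begin{cases}o_iu_0+(x_i/a_0)v_0,&j(i)=0,\\ o_iu_j+(x_i/a_j-o_i)v_j,&j(i)=j\ge1.\end{cases}$$

In the first case $x_i/a_0\le\varepsilon$. In the second, $1\le x_i/a_j\le1/(1-\varepsilon)$. Hence $Y$ has nonnegative coefficients and maps into the cube, so $F=f\circ Y$ is nonnegative, Lipschitz and DR.

Let $\gamma_l(y)$ be the right partial derivative of $F$ when $y_l<1$, and the left one when $y_l=1$. Then $(F,\gamma)$ satisfies (L1). We have $Y(\iota z)=z[x]$, and $F(\mathbf 1,\mathbf 0)\ge(1-\varepsilon)f(o)$ by (F2). For every $j\ge0$, the chain rule gives

$$\langle\gamma(\iota z),b_j\rangle=(1-\varepsilon)\sum_{i:j(i)=j}(o_i-x_i)\,\partial_if(z[x]).$$

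Substituting into (4.3) proves (4.5). ∎

### 4.3 Convergence to $\varphi$ and explicit bounds

The next proposition converts a primal solution into an instance.

**Proposition 4.3.** There is a computable $N_0(\varepsilon)$ such that, for every admissible $N\ge N_0(\varepsilon)$, some flat instance has ratio at most $(\rho_{\varepsilon,N}+3\varepsilon)/(1-2\varepsilon)$.

Proposition 4.3 is proved in Appendix A.

**Theorem 4.4.** For $N\ge N_0(\varepsilon)$,

$$(1-\varepsilon)\rho_{\varepsilon,N}\le\varphi\le\frac{\rho_{\varepsilon,N}+3\varepsilon}{1-2\varepsilon}.$$

Consequently $\rho_{\varepsilon,N}\to\varphi$ as $\varepsilon\to0$, the constant $\varphi$ is computable, and flat instances have ratios arbitrarily close to $\varphi$.

*Proof.* The upper bound follows from Proposition 4.3. For the lower bound, take a balanced instance. Apply Theorem 4.2 to its blow-up, with $o=\mathbf 1_O$ and with $x$ equal to $q_j$ on block $j$.

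Each $z[x]$ is constant on blocks and lies below $x$. By (4.1), $G(f_O,x)$ is therefore constant on blocks. Since $o-x$ sums to zero on each block, the right side of (4.5) vanishes. Hence the ratio is at least $(1-\varepsilon)\rho_{\varepsilon,N}$. ∎

**Proposition 4.5.** We have $4/9\le\varphi<0.46401$.

The two bounds are proved in Appendices B and C.

## 5 The online algorithm and its guarantees

### 5.1 An extension that needs only independent sets

Let $P$ be the convex hull of the indicator vectors of independent sets, and let $x$ lie in its interior. For $w\in\mathbb R^d$, let $h(w)$ be the maximum weight of an independent set. Draw $w$ with density proportional to

$$\exp(\langle x,w\rangle-h(w)).\tag{5.1}$$

This function is integrable because $x$ is interior. Let $I$ be the maximum-weight independent set, which is almost surely unique.

**Lemma 5.1.** For every $i$, we have $\Pr[i\in I]=x_i$. Moreover, there are jointly distributed sets $I_i^+\subseteq I_i^-$ whose laws are those of $I\setminus\{i\}$ given $i\in I$ and given $i\notin I$, respectively.

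*Proof.* Fix the weights $w_{-i}$ of the other elements. Let $I_i^+$ be optimal after contracting $i$, and let $I_i^-$ be optimal after deleting $i$. Denote their weights by $h^+$ and $h^-$.

By the greedy rule, an element of positive weight belongs to $I_i^-$ exactly when the heavier elements other than $i$ do not span it. It belongs to $I_i^+$ exactly when those elements together with $i$ do not span it. Thus $I_i^+\subseteq I_i^-$.

Put $t=w_i+h^+-h^-$, so that $h(w)=h^-+t_+$. We have $I=I_i^+\cup\{i\}$ if $t>0$, and $I=I_i^-$ if $t<0$. Given $w_{-i}$, the density of $t$ is proportional to $e^{x_it-t_+}$. Hence $t$ is independent of $w_{-i}$, and

$$\Pr[t>0]=\frac{1/(1-x_i)}{1/(1-x_i)+1/x_i}=x_i.$$

Both sets $I_i^\pm$ depend only on $w_{-i}$, so they have the stated laws. ∎

Given $I$, draw independent thresholds $\theta_i$, uniform on $[0,x_i]$ for $i\in I$ and uniform on $[x_i,1]$ otherwise. For a set function $f$, define

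$$R(y)=\{i:\theta_i<y_i\},\qquad f^x(y)=\mathbb E f(R(y)).\tag{5.2}$$

**Proposition 5.2.** If $f$ is nonnegative and submodular, then $f^x$ is a nonnegative Lipschitz DR function with $f^x(\mathbf 1_S)=f(S)$ for every set $S$. It is multilinear on $[0,x]$, and $R(y)$ is independent for $y\le x$. For $y_i<x_i$,

$$\partial_if^x(y)=\mathbb E\big[f(R(y)\cup\{i\})-f(R(y)\setminus\{i\})\ \big|\ i\in I\big].\tag{5.3}$$

*Proof.* Almost surely $R(\mathbf 1_S)=S$, and $R(y)\subseteq I$ for $y\le x$. The function $f^x$ is continuous, and it is multilinear on each box cut out by the hyperplanes $y_i=x_i$.

Since $\Pr[i\in I]=x_i$, each $\theta_i$ is uniform on $[0,1]$. This gives (5.3) for $y_i<x_i$, and the same formula conditioned on $i\notin I$ for $y_i>x_i$. By submodularity, both expressions are nonincreasing in the other coordinates of $y$.

It remains to check that the derivative does not increase as $y_i$ crosses $x_i$. Use the coupling of Lemma 5.1. An element of $I_i^-\setminus I_i^+$ has a larger threshold under the conditioning $i\in I$, and all remaining elements can be given equal thresholds. So $R(y)\setminus\{i\}$ is smaller under that conditioning, and the marginal value of $i$ is at least as large. ∎

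### 5.2 The estimators and the algorithm

In each feedback model we use a surrogate $\widehat f$ of the objective and two ways of playing at a point $y\le(1-\varepsilon)x$. The *reward action* has expected reward $\widehat f(y)$. The *probe action* gives an unbiased estimate $\widehat g$ of $\nabla\widehat f(y)$. Both are feasible, and both can be drawn without knowing $f$.

**Semi-bandit feedback.** The state set is $\mathcal X=\mathcal K$, and $\widehat f=f$. Both actions equal $y$, and $\widehat g$ is the observed gradient.

**Bandit feedback on $\mathcal K$.** Let $\mathcal X=\mathcal K$ and $\omega_i=\max_{x\in\mathcal K}x_i$. Delete coordinates with $\omega_i=0$. The point $c=\omega/d$ lies in $\mathcal K$. The reward action is $(1-\varepsilon)y+\varepsilon\xi$, with $\xi$ uniform on $[0,c]$, and $\widehat f(y)$ is its expected value. This function is $C^1$ and DR, and $\widehat f\ge(1-\varepsilon)^2f$ by (F2).

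The probe draws a uniform coordinate $i$ and a fair sign. It plays the reward action with $\xi_i$ replaced by $c_i$ for the plus sign and by $0$ for the minus sign. If $V$ is the observed value, put
$$\widehat g=\pm\frac{2d(1-\varepsilon)}{\varepsilon c_i}\,Ve_i.$$
Integrating $\partial_if$ over $\xi_i$ shows that this estimate is unbiased.

**Bandit feedback on a matroid.** Put $c=\mathbf 1/(2d)$ and $\mathcal X=(1-\varepsilon)P+\varepsilon c$. This set lies in the interior of $P$, because $[0,2c]\subseteq P$. At state $x$, take $\widehat f=f^x$ and the reward action $R(y)$.

The probe draws a uniform $i$ and builds $R(y)$ from $I_i^+\cup\{i\}$ in place of $I$. It plays $R(y)\cup\{i\}$ or $R(y)\setminus\{i\}$ according to a fair sign. Both sets are independent, and $\widehat g=\pm2dVe_i$ is unbiased by (5.3).

**Algorithm 1** (Online maximization with feasible actions only).

*Input:* $\alpha<\varphi$, horizon $T$, step size $\eta$.

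1. Choose $\varepsilon,N$ with $(1-\varepsilon)^4\rho_{\varepsilon,N}\ge\alpha$, and compute $\mu,\nu$. Choose $x_1\in\mathcal X$.
2. For $t=1,\dots,T$:
   - With probability $1-\varepsilon$, draw $z\sim\mu$, play the reward action at $z[x_t]$, and set $\widehat G_t=0$.
   - Otherwise draw $z$ uniformly from $Z$, play the probe at $z[x_t]$, and set $\widehat G_{t,i}=\frac{(1-\varepsilon)|Z|}{\varepsilon}\nu_{j(i)}(z)\,\widehat g_i$.
   - Project: $x_{t+1}=\Pi_{\mathcal X}(x_t+\eta\widehat G_t)$.

Step 1 is possible by Theorem 4.4, and the table $(\mu,\nu)$ depends only on $\alpha$. For bandit feedback on $\mathcal K$, the gradient step and the projection are performed in the coordinates $x_i/\omega_i$.

### 5.3 Regret bounds

**Theorem 5.3.** Fix $\alpha<\varphi$. With a suitable step size, Algorithm 1 runs in time polynomial in $d$ and $T$ and satisfies

$$\operatorname{Reg}_\alpha(T)\le\begin{cases}C_\alpha DB\sqrt T&\text{on }\mathcal K\text{ with semi-bandit feedback},\\ C_\alpha d^{5/2}B_0\sqrt T&\text{on }\mathcal K\text{ with bandit feedback},\\ C_\alpha d^{3/2}B_0\sqrt T&\text{on a matroid with bandit feedback},\end{cases}$$

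where $C_\alpha$ depends only on $\alpha$.

*Proof.* Fix a feasible comparator $o$. Put $o'=o$ in the continuous problem, and $o'=(1-\varepsilon)\mathbf 1_o+\varepsilon c$ for a matroid. Then $o'\in\mathcal X$. By (F2) and Proposition 5.2, $\widehat f_t(o')\ge(1-\varepsilon)^2f_t(o)$ at every state.

Given the past, $\widehat G_t$ has mean $G_t=G(\widehat f_t,x_t)$. Probes earn nonnegative rewards, so Theorem 4.2 gives

$$\mathbb E[f_t(p_t)\mid\text{past}]\ge(1-\varepsilon)\sum_z\mu(z)\widehat f_t(z[x_t])\ge\alpha f_t(o)-(1-\varepsilon)\langle G_t,o'-x_t\rangle.$$

Suppose the state set has diameter at most $D'$ and the estimates have second moment at most $\kappa^2$. Projected ascent with $\eta=D'/(\kappa\sqrt T)$ then satisfies $\mathbb E\sum_t\langle G_t,o'-x_t\rangle\le D'\kappa\sqrt T$ (Zinkevich, 2003). Up to factors depending on $\alpha$, the pair $(D',\kappa)$ in the three models is

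$$(D,\ B),\qquad(\sqrt d,\ d^2B_0),\qquad(\sqrt d,\ dB_0),$$

where the second pair refers to the rescaled coordinates. This proves the regret bounds.

For a matroid, projection onto $\mathcal X$ takes polynomial time. The density (5.1) is log-concave and can be evaluated, up to normalization, by the greedy algorithm. For $x\in\mathcal X$,

$$\frac{\varepsilon}{2d}\|w\|_1\le h(w)-\langle x,w\rangle\le\|w\|_1.$$

Such a density can be sampled within total variation distance $T^{-2}$ in time polynomial in $d$, $1/\varepsilon$ and $T$ (Lovász and Vempala, 2007). Approximate sampling changes the expected total reward by at most $B_0$. ∎

### 5.4 Offline guarantee

**Corollary 5.4.** For every $\alpha<\varphi$, both problems have a randomized polynomial-time algorithm that uses only exact values at feasible solutions and returns a solution of expected value at least $\alpha\,\mathrm{OPT}$.

*Proof.* We first find $B_0$ with $\mathrm{OPT}\le B_0\le4d^2\,\mathrm{OPT}$. For a matroid, submodularity allows $B_0=d\max_{|S|\le1}f(S)$.

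On $\mathcal K$, take $B_0=4d^2f(c/2)$, where $c=\omega/d$. Every $o\in\mathcal K$ satisfies $o\le dc$. Hence $c/2=\frac1{2d}o+(1-\frac1{2d})\xi$ for some $\xi$ in the cube, and (F2) gives $f(o)\le B_0$.

Choose $\alpha'\in(\alpha,\varphi)$. Run the bandit algorithm for $\alpha'$ with $f_t=f$, and return a uniformly random played action. For a horizon polynomial in $d$, the regret per round is at most $(\alpha'-\alpha)\mathrm{OPT}$. ∎

## 6 A matching lower bound on queries

**Theorem 6.1.** For every $\alpha>\varphi$ there is $c>0$ such that, for infinitely many $d$, every randomized $\alpha$-approximation needs at least $e^{cd}$ feasible queries in the worst case. This holds for exact value and gradient queries on partition-matroid polytopes, and for independent-set queries on partition matroids.

*Proof.* By Theorem 4.4 there is a flat instance $(q,J)$ with ratio $r<\alpha$. Take its blow-up in dimension $d=kn$, with $O$ chosen uniformly at random. Let $\mathcal K$ bound the sum over block $j$ by $q_jn$. The optimum of $f_O$ does not depend on $O$, and it is at least $J(\mathbf 1,\mathbf 0)$.

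Fix $x\in\mathcal K$, and let $\bar x\le q$ be its vector of block means. We use the inequality of Hoeffding (1963) for sampling without replacement. Except with probability $4ke^{-c'n}$, where $c'>0$ depends only on the instance, $(u(x),v(x))$ lies in the interior of the neighborhood where $J$ is flat. In that case $f_O$ agrees near $x$ with the reference function $x\mapsto g(\bar x)$, which does not depend on $O$.

Consider an algorithm making at most $M$ queries. Fix its random bits and run it on the reference function. This fixes its queries and its output. Except with probability $4k(M+1)e^{-c'n}$, the run on $f_O$ is identical and its output has value at most $r\,\mathrm{OPT}$. For some $O$, the expected approximation ratio is therefore at most

$$r+4k(M+1)e^{-c'n}.$$

This forces $M$ to be exponential in $d$. The restriction of $f_O$ to $\{0,1\}^d$ is submodular, so the same argument applies to the partition matroid. ∎

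The values and gradients of these objectives are bounded independently of $d$. Running a learner on a constant sequence thus also rules out $\alpha$-regret $\operatorname{poly}(d)\,T^{1-\delta}$, for any fixed $\delta>0$, with polynomially many feasible queries.

## 7 Conclusion

Once queries must be feasible, the approximation threshold is $\varphi$, offline or online, with gradients or with bandit feedback, on convex sets or on matroids. It is at least $4/9$ and strictly below the unrestricted threshold. We do not have a closed form for $\varphi$, and we do not decide whether $\alpha=\varphi$ itself is attainable. The constant $C_\alpha$ comes from a very large linear program, and we have not tried to make it practical.

## Appendix A. Proof of Proposition 4.3

Let $(F,\gamma,\rho)$ be an optimal solution. In this appendix $C$ denotes computable constants that depend only on $\varepsilon$, and $N$ is large compared with them. Constants in $O(\cdot)$ may depend on all functions constructed so far.

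Each $y\in Q$ can be written uniquely as $y=\iota\bar z+\sum_j\delta_jb_j$, where

$$\bar z_0=v_0+a_0u_0,\quad\delta_0=u_0,\qquad\bar z_j=a_ju_j+(1-a_j)v_j,\quad\delta_j=u_j-v_j\quad(j\ge1).$$

We use the boxes $\Omega=[\varepsilon a/4,a]$ and $\Omega^+=[0,(1+\varepsilon/4)a]$.

**Step 1: equality in (L2).** For a grid point $y$ with $u_0=0$, let $z(y)$ be the largest $z\in Z$ with $\iota z\le y$. Replace $\gamma_{u_0}(y)$ by $a_0\gamma_{v_0}(\iota z(y))$. The new values are nonincreasing in $y$, and by (L1) and (L2) they are at least the old ones. All constraints remain valid, and now $\langle\gamma(\iota z),b_0\rangle=0$.

**Step 2: interpolation.** Extend $F$ multilinearly on each grid cell. By (L1), the extension is nonnegative and DR. Interpolate $\gamma_{u_0}$ on the face $u_0=0$ in the same way, and regard the result as a function $S$ on $Q$ that does not depend on $u_0$. Then $S$ is nonincreasing and $S\ge\partial_{u_0}F$. Let $\nabla^*F$ be $\nabla F$ with its $u_0$-component replaced by $S$.

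We claim that $\|\gamma(\iota z)\|_1\le C$ for $z\in Z$ with $z\ge\varepsilon a/8$. At $y=\iota z$ and for $l\ne u_0$, concavity along a grid line and nonnegativity give

$$-\frac{F(y)}{1-y_l}\le\gamma_l(y)\le\frac{F(y)}{y_l},$$

and $F(y)\le\rho\le1$. The remaining component equals $a_0\gamma_{v_0}(y)$, which proves the claim.

For $z$ inside a grid cell $[z^-,z^+]\subseteq[0,a]$, (L1) gives $\gamma(\iota z^+)\le\nabla^*F(\iota z)\le\gamma(\iota z^-)$. Hence

$$|\langle\nabla^*F(\iota z),b_j\rangle|\le\|\gamma(\iota z^-)-\gamma(\iota z^+)\|_1.$$

The right side telescopes along each line of cells in direction $\mathbf 1$. There are at most $(m+1)N^m$ such lines, and each cell has volume $N^{-m-1}$. Together with the bound on $\gamma$, this yields

$$\int_\Omega|\langle\nabla^*F(\iota z),b_j\rangle|\,dz\le\frac CN,\qquad\max_{z\in\Omega}F(\iota z)\le\rho+\frac CN.\tag{A.1}$$

**Step 3: smoothing.** Let $\xi$ have a fixed explicit smooth density supported in $[a/4,a/2]$. Let $\zeta$ be independent, with a smooth density supported in $[0,\tau]^{2m+2}$, where $\tau\le\varepsilon/2$. With $y'=(1-\varepsilon)y+\varepsilon\iota\xi+\zeta$, put

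$$F_1(y)=\mathbb E F(y'),\qquad S_1(y)=(1-\varepsilon)\mathbb E S(y').$$

Both functions are smooth. The function $F_1$ is nonnegative and DR. The function $S_1$ is nonincreasing, independent of $u_0$, and at least $\partial_{u_0}F_1$. Define $\nabla^*F_1$ using $S_1$.

For $z\in\Omega^+$ we have $(1-\varepsilon)z+\varepsilon\xi\in\Omega$. For small $\tau$, (F2) and (A.1) therefore give

$$F_1(\mathbf 1,\mathbf 0)\ge(1-\varepsilon)^2-\frac CN,\qquad\max_{z\in\Omega^+}F_1(\iota z)\le\rho+\frac CN.\tag{A.2}$$

Let $e_j^\tau(z)=\mathbf 1_\Omega(z)\,\mathbb E\langle\nabla^*F(\iota z+\zeta),b_j\rangle$. By (A.1) and bounded convergence, $\|e_j^\tau\|_{L^1}\le C/N$ for small $\tau$. Fix such a $\tau$, and define on $\mathbb R^{m+1}$

$$E_j(z)=(1-\varepsilon)\,\mathbb E\,e_j^\tau((1-\varepsilon)z+\varepsilon\xi).$$

This is a convolution with a fixed smooth kernel, so $\|E_j\|_{C^2}\le C/N$. On $\Omega^+$ it equals $\langle\nabla^*F_1(\iota z),b_j\rangle$.

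**Step 4: exact balance.** Let $y^0$ be $y$ with $u_0$ set to zero. For $\theta>0$, put

$$F_2(y)=F_1(y)+\theta(1-e^{-u_0/\theta})\big(S_1(y)-\partial_{u_0}F_1(y^0)\big).$$

On the face $u_0=0$, we have $\nabla F_2=\nabla^*F_1$. The last factor is nonnegative and independent of $u_0$, so $\partial_{u_0}^2F_2\le0$. For $l\ne u_0$, using $\partial_lS_1\le0$ and the DR property of $F_1$,

$$\partial_l\partial_{u_0}F_2(y)\le e^{-u_0/\theta}\big(\partial_l\partial_{u_0}F_1(y)-\partial_l\partial_{u_0}F_1(y^0)\big)=O(u_0e^{-u_0/\theta})=O(\theta).$$

The values and all other second derivatives change by $O(\theta)$. Choose $\theta$ so that these errors are at most $1/N$, and put

$$F_3=F_2-\sum_j\delta_jE_j(\bar z).$$

Then $|F_3-F_1|\le C/N$, every Hessian entry of $F_3$ is at most $C/N$, and

$$\langle\nabla F_3(\iota z),b_j\rangle=0\qquad(z\in\Omega^+,\ 0\le j\le m).\tag{A.3}$$

**Step 5: flattening.** For $\bar z\in\Omega^+$, let $A(y)=F_3(y)-F_3(\iota\bar z)$. By (A.3), both $A$ and $\nabla A$ vanish where $\delta=0$. Thus $A=O(\|\delta\|^2)$ and $\nabla A=O(\|\delta\|)$.

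Choose a smooth function $\psi$ on the nonnegative orthant, with values in $[0,1]$, that equals $1$ on $[0,(1+\varepsilon/8)a]$ and vanishes outside $\Omega^+$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\kappa>0$, put $\eta(\delta)=\phi(\kappa\log(1/\|\delta\|))$.

The cutoff $\eta$ equals $1$ near $\delta=0$ and vanishes for $\|\delta\|\ge e^{-1/\kappa}$. It satisfies $\|\delta\|\|\nabla\eta\|+\|\delta\|^2\|\nabla^2\eta\|=O(\kappa)$. For $F_4=F_3-\psi(\bar z)\eta(\delta)A$, the product rule gives

$$\nabla^2F_4=(1-\psi\eta)\nabla^2F_3+\psi\eta\,\nabla^2_y\big[F_3(\iota\bar z)\big]+O(\kappa).$$

The map $y\mapsto\iota\bar z$ has bounded nonnegative coefficients. For small $\kappa$, every Hessian entry of $F_4$ is therefore at most $C/N$, and $|F_4-F_1|\le C/N$.

Every coordinate of $y$ has a positive coefficient in $\sum_j\bar z_j$. Hence we can choose $C_1,C_2$, depending only on $\varepsilon$, so that

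$$F_5=F_4+\frac{C_1}N\Big(C_2-\big(\textstyle\sum_j\bar z_j\big)^2\Big)$$

is nonnegative and DR. It satisfies (A.2) with a larger $C$. It depends only on $\bar z$ in the region

$$\mathcal R=\{y\in Q:\ \bar z\le(1+\varepsilon/8)a,\ \|\delta\|\le e^{-2/\kappa}\}.$$

**Step 6: the pair with index $0$.** This pair must become an ordinary pair with a very small level, so we first extend the range of $v_0$ to $[0,\infty)$. Let $H=F_5+2\bar z_0$, and define

$$F_6(y)=\min\{H(y\text{ with }v_0\text{ replaced by }t):\ \min(v_0,1)\le t\le1\}.$$

This function is submodular: if $t,t'$ are minimizers for $y,y'$, then $\max(t,t')$ and $\min(t,t')$ are admissible for $y\vee y'$ and $y\wedge y'$. It is concave in each coordinate other than $v_0$, being a minimum of concave functions. By concavity of $H$ in $v_0$, the minimum is attained at an endpoint. Thus, as a function of $v_0$, it is concave on $[0,1]$, nondecreasing, and constant beyond $1$. Hence $F_6$ is nonnegative and DR.

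We have $H\ge2$ when $v_0=1$, while $H<2$ on $\mathcal R$ by (A.2). So $F_6=H$ on $\mathcal R$, and $F_6(\mathbf 1,\mathbf 0)\ge(1-\varepsilon)^2-C/N$.

Let $F_7(y)=\mathbb E F_6((1-\tau')y+\zeta')$, where $\zeta'$ has a smooth density on $[0,\tau']^{2m+2}$. For small $\tau'$, this function is smooth, DR and within $1/N$ of $F_6$. It still depends only on $\bar z$ near $\{\iota z:0\le z\le a\}$.

Finally take levels $q=(q_0,a_1,\dots,a_m)$, with $q_0$ small and rational. Let $J$ be $F_7$ with $v_0$ replaced by $a_0(1-q_0)v_0/q_0$. After this substitution,

$$\bar z_0=\frac{a_0}{q_0}\big(q_0u_0+(1-q_0)v_0\big).$$

At a point $(z,z)$ with $z\le q$, we have $\bar z\le a$ and $\|\delta\|\le q_0$. So $(q,J)$ is flat when $q_0$ is small enough. Its ratio is at most

$$\frac{\rho+2\varepsilon+C/N}{(1-\varepsilon)^2-C/N},$$

which is at most $(\rho+3\varepsilon)/(1-2\varepsilon)$ once $N\ge C/\varepsilon^2$. ∎

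## Appendix B. Proof of the lower bound in Proposition 4.5

Let $(q,J)$ be balanced, and put $\rho=\max_{[0,q]}g$. We prove $J(\mathbf 1,\mathbf 0)\le\frac94\rho$.

Call the pair $(u_j,v_j)$ *small* if $q_j<1/5$, and *large* otherwise. We omit the index $j$ when discussing a single pair. Give each pair a floor $c\le q$. For a small pair, $c=q$. For a large pair,

$$\beta=\frac{3(1-2q)_+}{4(2-q)}\in\Big[0,\frac14\Big],\qquad c=\frac{\beta}{1+\beta}.$$

Freeze the small pairs at $(q,q)$, and rescale both coordinates of each large pair from $[c,1]$ to $[0,1]$. Call the resulting functions $\widetilde J$ and $\widetilde g$. On the box with upper corner $\widetilde q=q-\beta(1-q)$, we have $\widetilde g\le\rho$, and the identity (4.1) holds with the original levels $q$.

### B.1 A path inequality

Fix $s\in(0,1]$. For each large pair choose $t\ge0$ with $qt\le\widetilde q$, and define

$$z(W)=\begin{cases}q\big(1-(1-t)\sqrt{s/W}\big)_+,&0<W\le s,\\ qt\,(s/W)^{1-q},&s\le W\le1.\end{cases}$$

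This path is continuous and stays in $[0,qt]$. Draw $W$ uniformly from $(0,1)$ and toss one fair coin, both shared by all pairs. Define a random point $Y$ as follows. A pair is $(1,z(W))$ if $W\le s$, the coin shows heads, and its $z(W)$ is positive. Otherwise the pair is $(z(W),0)$.

The point $Y$ is always comparable with $(z(W),z(W))$. For each pair,

$$\mathbb E[qu+(1-q)v-z\mid W]=Wz'(W).\tag{B.1}$$

Indeed, both sides equal $0$ while $z=0$, equal $(q-z)/2$ on the rest of $(0,s)$, and equal $-(1-q)z$ after $s$. By (F1), (4.1) and (B.1),

$$\mathbb E\widetilde J(Y)\le\int_0^1\frac{d}{dW}\big[W\widetilde g(z(W))\big]\,dW=\widetilde g(z(1))\le\rho.\tag{B.2}$$

The means $U=\mathbb Eu$ and $V=\mathbb Ev$ of a pair satisfy

$$qU+(1-q)V=z(1)=qts^{1-q},\qquad V=\frac12\int_0^sz\,dW=\frac{qst^2}2.\tag{B.3}$$

### B.2 Choice of the paths

Now let $s$ be uniform on $\{1,e^{-2/3}\}$, again shared by all pairs. For a large pair, put $\xi=2q-1$ and

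$$\Lambda=\mathbb E s^{1-2q}=\tfrac12(1+e^{2\xi/3})\ge e^{\xi/3},\qquad t=\frac{h\,s^{-q}}{q\Lambda},$$

where $h\ge0$ is a parameter of the pair. Then $qt\le e^{1/3}h\le3h/2$. Averaging (B.3) over $s$ gives

$$qU+(1-q)V=h,\qquad V=\frac{h^2}{2q\Lambda}.$$

Our targets are

$$U^*=\frac59-\frac{4\beta}{9q}\ge0,\qquad V^*=\frac{1-4\beta}9.$$

Start with $h=qU^*+(1-q)V^*$. We check that $3h/2\le\widetilde q$ and $V\le V^*$.

If $q\ge1/2$, then $\beta=0$ and $h=(1+4q)/9$, so $3h/2\le q=\widetilde q$. Since $\xi\ge0$,

$$\frac{h^2}{2qV^*}=1+\frac\xi3+\frac{\xi^2}{9(1+\xi)}\le1+\frac\xi3+\frac{\xi^2}9\le\Lambda.$$

If $1/5\le q\le1/2$, then

$$h=\frac{2(5q-1)}9,\qquad V^*=\frac{5q-1}{9(2-q)},\qquad\widetilde q=\frac{(5q-1)(3-2q)}{4(2-q)}\ge\frac{3h}2.$$

For $q=1/5$ all three quantities vanish. Otherwise

$$\frac{h^2}{2qV^*}=1+\frac\xi3-\frac{8\xi^2}{9(1+\xi)}\le\Lambda.$$

In both cases $V\le V^*$, and therefore $U\ge U^*$. Decrease $h$ continuously until $U=U^*$. The paths remain admissible and $V$ decreases. We have obtained a random point $Y$ satisfying (B.2) in which every large pair has $U=U^*$ and $V\le V^*$.

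### B.3 Recovering the optimum

Apply (F3) to $\widetilde J$ and $Y$. The thresholds $\tau>5/9$ contribute $\frac49g(c)$. In the points for $\tau<5/9$, raise $u_j$ to $1$ for every large pair.

This changes $u_j$ on a set of thresholds of length $4\beta_j/(9q_j)$. In the original coordinates, all these points lie above $(c,c)$. Each change therefore increases $J$ by at most $(1-c_j)q_j\partial_jg(c)$. Since $\beta_j(1-c_j)=c_j$,

$$\rho\ge\frac49\Big(g(c)-\sum_{j\text{ large}}c_j\partial_jg(c)\Big)+\frac59\,\mathbb E J(Y').\tag{B.4}$$

Here every large pair of $Y'$ has $u=1$ and $\mathbb Ev\le c+\frac95(1-c)V^*=\frac15$.

By (F1), the expression in parentheses is at least $g(c')$, where $c'$ is $c$ with the large entries set to zero. Apply (F3) to $Y'$ in the original coordinates, keeping the small pairs frozen. We get

$$\tfrac94\rho\ge g(c')+J(H)+\lambda\,\mathbb E J(H^+),\qquad\lambda=\tfrac14.\tag{B.5}$$

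The point $H$ is $(1,0)$ on large pairs and $(q,q)$ on small pairs. The random point $H^+\ge H$ agrees with $H$ on small pairs.

We finish with a variant of the coordinate-chain argument of Aggarwal and Lu (2026b). Process the small pairs in nonincreasing order of level, performing three operations for pair $j$.

1. Lower $\lambda$ to $q_j/(1-q_j)$. This cannot increase the right side of (B.5), since $J\ge0$.
2. Raise $u_j$ to $1$ in both $H$ and $H^+$. Both points lie above $(c',c')$, so the increase is at most
$$(1+\lambda)(1-q_j)\,q_j\partial_jg(c')=q_j\partial_jg(c')\le g(c')-g(c'-q_je_j).$$
Setting $c'_j=0$ compensates for it.
3. Lower $v_j$ to $0$ in $H$, and raise it to $1$ in $H^+$. Because $H^+\ge H$, the change is at most
$$-q_j\partial_{v_j}J(H)+\lambda(1-q_j)\,\mathbb E\,\partial_{v_j}J(H^+)\le0.$$

These operations preserve the inequality in (B.5) and the order $H^+\ge H\ge(c',c')$. At the end $H=(\mathbf 1,\mathbf 0)$, and nonnegativity gives $J(\mathbf 1,\mathbf 0)\le\frac94\rho$. ∎

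## Appendix C. Proof of the upper bound in Proposition 4.5

We combine test functions from Aggarwal and Du (2026, Theorem 3.4) with a correction that is valid only on the feasible region. Put

$$A=\frac43,\qquad\lambda=A\,\frac{e-1}{e+1},\qquad X(w)=(A+\lambda)(1-e^{-w})-\lambda w.$$

On $[0,1]$, the function $X$ is concave and satisfies

$$X(0)=0,\qquad X(1)=\lambda,\qquad 0\le X'=A-X-\lambda w\le A.$$

In particular $\lambda w\le X\le\lambda$. For $u,v,y,t,w,s\in[0,1]$, set $r=y+(1-y)w$ and $L=\lambda y+(1-y)X(w)$, and define

$$\begin{aligned}\Phi_0&=u+v-2uv+Ar(1-uv)+Luv,\\ \Phi_1&=u+v-2uv+r\big(A-\lambda v-(A-\lambda)uv\big)+A(1-t),\\ \Phi&=(1-s)\Phi_0+s\Phi_1.\end{aligned}$$

The functions $r$ and $L$ are nonnegative, nondecreasing and DR, and $Ar-L$ is nonnegative and nondecreasing. Hence $\Phi_0$ is DR. The factor multiplying $r$ in $\Phi_1$ is nonnegative, nonincreasing and DR, so $\Phi_1$ is DR. Since $L\ge\lambda r$, the difference

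$$\Phi_1-\Phi_0=A(1-t)-v\big(uL+(1-u)\lambda r\big)$$

is nonincreasing in every variable. Thus $\Phi$ is DR. It is also nonnegative and nondecreasing in $w$.

Fix $\varepsilon$ and $N$, and choose $n>1/a_m$. Substituting $w=\min(1,w_1+\dots+w_n)$ into $\Phi$ gives a nonnegative Lipschitz DR function $f$. Apply Theorem 4.2 at the state

$$u=v=\tfrac12,\qquad y=t=1,\qquad s=0,\qquad w_i=1/n.$$

Let the comparator $o$ have $u=y=s=1$ and all other coordinates zero. Then $f(o)=1+2A$.

Every point evaluated in (4.5) has $u=v\le1/2$, $y=t$, $s=0$ and $w<1$. At such a point $\partial_u\Phi=\partial_v\Phi$ and $\partial_t\Phi=0$. Since $u(1-u)\ge u^2$, we also have

$$\partial_s\Phi=A(1-y)-u^2L-u(1-u)\lambda r\le(1-y)\big(A-u^2(X+\lambda w)\big)=\partial_w\Phi.$$

Now consider $\langle G(f,x),o-x\rangle$. The terms for $u$ and $v$ cancel, and those for $y$ and $t$ vanish. The coordinates $s,w_1,\dots,w_n$ all have index $0$. At each evaluated point they contribute a multiple of $\partial_s\Phi-\partial_w\Phi$, with a nonnegative weight because $\nu_0\ge0$. So the right side of (4.5) is at most zero.

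By monotonicity in $w$, each evaluated point has value at most

$$A+2u-(2+A-\lambda)u^2\le A+\frac1{2+A-\lambda}.$$

Letting $\varepsilon\to0$ in (4.5) and using Theorem 4.4, we conclude that

$$\varphi\le\frac3{11}\left(\frac43+\frac1{2+\frac8{3(e+1)}}\right)=0.464007\ldots<0.46401.\qquad∎$$

## References

- V. Aggarwal and D. Du (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
- V. Aggarwal and Y. Lu (2026a). Online non-monotone DR-submodular maximization beyond $1/e$ with feasible gradient queries. arXiv:2609.02145.
- V. Aggarwal and Y. Lu (2026b). Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
- N. Buchbinder and M. Feldman (2024). Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*.
- S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang (2027). The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
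- M. Feldman and A. Kuhnle (2026). Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- I. Izmestiev (2010). The Colin de Verdière number and graphs of polytopes. *Israel J. Math.* 178.
- L. Lovász (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.
- L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- Y. Lu, H. Jadav, M. Pedramfar, R. Singh and V. Aggarwal (2026). Upper-linearizability of online non-monotone DR-submodular maximization over down-closed convex sets.
- M. Pedramfar and V. Aggarwal (2024). From linear to linearizable optimization. *NeurIPS*.
- M. Pedramfar and V. Aggarwal (2027). The origin matters: optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.
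- F. Qiu and S. Singla (2022). Submodular dominance and applications. arXiv:2207.04957.
- J. Vondrák (2013). Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42.
- J. Warren (1996). Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* 6.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
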